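# A short proof of the reduced RLT theorem for polynomial programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced Reformulation-Linearization Technique (rRLT) constraints are obtained by multiplying the linear equations of a polynomial program by monomials and linearizing. A theorem of Cafieri, Hansen, Létocart, Liberti and Messine states that, when all monomials up to a given degree are present, these constraints replace exactly the monomial identities indexed by any basis of an associated homogeneous system. We prove the theorem in one paragraph, for every degree and every basis. The proof uses only the definition of linear independence, and it avoids a step left unjustified in the original argument. We also shorten the proof of their basis selection theorem, and treat sparse systems in which every monomial that occurs is accounted for.

**Keywords:** polynomial programming, reformulation, RLT, reduced RLT, companion system.

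## 1 Introduction

Consider a polynomial program with linear equality constraints,

$$
\min\{f(x) \mid g(x)\le 0,\ Ax=b,\ x\in X\}, \tag{1}
$$

where $A=(a_{ij})$ is a real $m\times n$ matrix, $b\in\mathbb R^m$, the set $X\subseteq\mathbb R^n$ encodes bounds and integrality, and $f$ and the components of $g$ are polynomials of degree at most $q$, with $q\ge 2$.

The Reformulation-Linearization Technique (RLT) [1, 2] gives each nonlinear monomial its own variable, tied to $x$ by a nonconvex identity, and derives linear constraints from products of the original ones. For quadratic programs, Liberti [3] showed that the products coming from $Ax=b$ make some of these identities redundant. Liberti and Pantelides [4] developed this for sparse problems. There are two extensions to higher degrees. Sherali, Dalkiran and Liberti [5] select the identities to be kept by means of a basis of $A$. Cafieri, Hansen, Létocart, Liberti and Messine [6, Thm. 2.1] allow any basis of a larger *companion system*, and use this freedom to build compact relaxations.

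Our contribution is a short, complete proof of the latter theorem. As in [6], we consider the errors in the monomial identities. The vector of errors is not known in advance to solve the companion system, but its part of lowest degree does, and this is all that is needed. No rank assumption, matrix inverse or block decomposition of the basis is required. The error vector comes from [6], and the passage to a single degree is a classical device of polynomial algebra; Sect. 2.1 gives the comparison and the credits.

Our notation is close to that of [6]. Monomials are indexed by multisets $J$ of elements of $\{1,\dots,n\}$. We write $x^J=\prod_{j\in J}x_j$, call $|J|$ the degree of $J$, and let $(K,j)$ be $K$ with one more copy of $j$. Boldface denotes vectors: for an array $u$ indexed by multisets, $u_K$ is a scalar and $\mathbf u_K=(u_{(K,1)},\dots,u_{(K,n)})^\top$.

Sect. 2 states the theorem, Sect. 3 concerns the choice of basis, and Sect. 4 covers sparse systems. The proofs, which rely on no outside results, are in Appendix A.

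## 2 Exactness of rRLT for polynomial programming

Let $\mathcal M=\{J \mid 2\le |J|\le q\}$. Introduce a variable $w_J$ for each $J\in\mathcal M$, and put $w_{(j)}=x_j$ in degree 1. Multiplying $Ax=b$ by $x^K$ and linearizing gives the *rRLT system*

$$
A\,\mathbf w_K=b\,w_K \qquad (1\le |K|\le q-1). \tag{2}
$$

Its *companion system*, in the unknown $y\in\mathbb R^{\mathcal M}$, is

$$
A\,\mathbf y_K=0 \qquad (1\le |K|\le q-1). \tag{3}
$$

We write (3) as $My=0$, the columns of $M$ being indexed by $\mathcal M$. A set $B\subseteq\mathcal M$ is a *basis* if its columns form a basis of the column space of $M$. For $N\subseteq\mathcal M$, define

$$
C=\{(x,w)\mid Ax=b,\ \ w_J=x^J \text{ for all } J\in\mathcal M\}, \tag{4}
$$

$$
R_N=\{(x,w)\mid Ax=b,\ \ (2)\text{ holds},\ \ w_J=x^J \text{ for all } J\in N\}. \tag{5}
$$

**Theorem 2.1.** *Let $B,N$ be a partition of $\mathcal M$ such that the columns of $M$ indexed by $B$ are linearly independent. Then $C=R_N$. In particular, this holds for every partition into basic and nonbasic columns.*

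The last sentence is [6, Thm. 2.1]. Since the two sets are equal, they remain equal after the other constraints of (1) are imposed, so the reformulation is exact.

The idea of the proof is that the errors $z_J=w_J-x^J$ satisfy

$$
A\,\mathbf z_K=b\,z_K. \tag{6}
$$

The right-hand side is one degree lower than the left, so it vanishes at the first degree in which an error occurs. The errors of that degree then form a linear dependency among the columns in $B$.

### 2.1 Comparison with earlier arguments

The proof in [6, Appendix A] applies the companion system to the whole vector $z$. It splits $Mz=0$ into basic and nonbasic parts and inverts the basic submatrix $M_B$. The equation $Mz=0$ is not derived there. By (6), it is immediate if $q=2$ or $b=0$. In all other cases it is equivalent, given (6), to $z_K=0$ for all $|K|<q$, which is the conclusion of the theorem in every degree but the last.

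**Example 2.2.** The linear constraints alone do not give $Mz=0$. Take $A=(1\ \ 1)$, $b=1$, $q=3$ and $x=(\tfrac12,\tfrac12)$. Let $w_J=\tfrac12$ if all elements of $J$ are equal, and $w_J=0$ otherwise. Then $Ax=b$ and (2) hold, but the row of $Mz$ for $K=(1,1)$ is $z_{111}+z_{112}=\tfrac38-\tfrac18\ne0$.

A smaller point is that $M_B$ need not be square: for $n=3$, $m=2$, $q=3$, the matrix $M$ has 18 rows and only 16 columns.

The argument of [6] can be completed along its own lines. One splits $M$ into blocks by degree, checks that $B$ restricts to a basis of each block, discards redundant rows, and inverts the blocks in turn. Our proof keeps only the order of the degrees, in the form of a least counterexample, and uses the independence of $B$ once. The theorem is elementary, so the saving lies in dispensing with these auxiliary steps.

The result of [5] keeps the identities of the monomials in the variables that are nonbasic for $A$. It does not cover every basis of $M$. For $A=(1\ \ 1)$ and $q=2$ it keeps either $w_{11}=x_1^2$ or $w_{22}=x_2^2$. Theorem 2.1 also allows one to keep only $w_{12}=x_1x_2$, since (3) reads $y_{11}+y_{12}=y_{12}+y_{22}=0$.

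Finally, $M$ is a Macaulay matrix of the leading forms of the polynomials $Ax-b$. Reducing a polynomial by leading forms, one degree at a time, goes back to Macaulay's H-bases [7]; see [8] for an account in matrix terms. Taking the lowest-degree part of $z$ is the dual of that reduction. We claim no novelty for the device itself.

## 3 Choosing a basis for the compact relaxation

The compact relaxation of [6] drops the inequalities that relax the basic monomials. To choose $B$, each monomial receives a weight $V_J$, its convexity gap. For $2\le p\le q$ put

$$
B_p=\{J\in B\mid |J|=p\},\qquad V^{B,p}=\sum_{J\in B_p}V_J,\qquad V^B=\sum_{p=2}^q V^{B,p}.
$$

The next statement is [6, Thm. 3.4].

**Theorem 3.1.** *For any real weights $V_J$, a basis that maximizes $V^B$ over all bases also maximizes $V^{B,p}$ over all bases, for each $p$.*

The proof in [6] uses a lemma on column swaps and an induction along a sequence of pivots. We exchange all the columns of one degree at once, using the standard description of the bases of a direct sum of matroids [9].

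## 4 Sparse rRLT systems

In a sparse problem one generates only some rows of (2), as proposed in [4] and [6, Sect. 4]. The proof of Thm. 2.1 examines each row separately, so it applies here too.

Let $U$ be any set of pairs $(i,K)$ with $1\le i\le m$ and $1\le |K|\le q-1$, and consider

$$
\sum_{j=1}^n a_{ij}\,w_{(K,j)}=b_i\,w_K \qquad ((i,K)\in U). \tag{7}
$$

Let $T\subseteq\mathcal M$ contain every $J\in\mathcal M$ such that $w_J$ has a nonzero coefficient on either side of (7). Let $M'$ be the submatrix of $M$ with rows $U$ and columns $T$.

**Proposition 4.1.** *Let $B,N$ be a partition of $T$ such that the columns of $M'$ indexed by $B$ are linearly independent. Let $Ax=b$ and $w\in\mathbb R^T$. Then $w_J=x^J$ for all $J\in T$ if and only if (7) holds and $w_J=x^J$ for all $J\in N$.*

The right-hand sides of (7) cannot be left out of $T$. For the constraint $x_1=1$, the single row $w_{111}=w_{11}$ does not force $w_{111}=x_1^3$ unless $w_{11}$ is also tied to $x_1$.

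## A Appendix: Proofs

**Theorem A.1 (Thm. 2.1).** *If $B,N$ is a partition of $\mathcal M$ and the columns of $M$ indexed by $B$ are linearly independent, then $C=R_N$.*

*Proof.* Multiplying $Ax=b$ by $x^K$ shows that the array $(x^J)$ satisfies (2), so $C\subseteq R_N$. Now let $(x,w)\in R_N$. By subtraction, $z_J=w_J-x^J$ satisfies (2) as well, and it vanishes on $N$ and in degree 1. Suppose $z\neq0$, and let $p\ge2$ be the least degree of a nonzero entry. Put $y_J=z_J$ if $|J|=p$, and $y_J=0$ otherwise. For $|K|=p-1$, the minimality of $p$ gives

$$
A\,\mathbf y_K=A\,\mathbf z_K=b\,z_K=0,
$$

and for every other $K$ we have $\mathbf y_K=0$. Thus $My=0$ with $y$ nonzero and supported in $B$, which contradicts independence. Hence $z=0$, that is, $(x,w)\in C$. □

**Theorem A.2 (Thm. 3.1).** *For any real weights, a basis that maximizes $V^B$ also maximizes each $V^{B,p}$.*

*Proof.* A row of $M$ coming from $K$ involves only columns of degree $|K|+1$. So columns of different degrees have disjoint supports, and $B$ is a basis exactly when each $B_p$ is a basis for the span of the columns of degree $p$. Let $B$ maximize $V^B$ and let $B'$ be any basis. Then $B''=(B\smallsetminus B_p)\cup B'_p$ is a basis, whence $V^{B,p}-V^{B',p}=V^B-V^{B''}\ge0$. □

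**Proposition A.3 (Prop. 4.1).** *Let $B,N$ be a partition of $T$, with the columns of $M'$ indexed by $B$ linearly independent, and let $Ax=b$. Then $w_J=x^J$ on $T$ if and only if (7) holds and $w_J=x^J$ on $N$.*

*Proof.* The array $(x^J)$ satisfies (7), which gives one implication. For the other, put $z_J=w_J-x^J$ for $J\in T$, and $z_J=0$ otherwise. Every variable occurring in (7) has degree 1 or is indexed by $T$, so $z$ satisfies (7). Suppose $z\ne0$, let $p$ be the least degree of a nonzero entry, and let $y\in\mathbb R^T$ agree with $z$ in degree $p$ and vanish elsewhere. Row $(i,K)$ of $M'y$ equals $b_iz_K=0$ if $|K|=p-1$, and involves only zero entries of $y$ otherwise. So $M'y=0$ with $y$ nonzero and supported in $B$, a contradiction. □
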